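# Polyhedral smoothness: a necessary and sufficient condition for almost linear hierarchical matrices of semialgebraic convolution kernels in $d$ dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrices $K=(F(x-y))$, where $F$ is a semialgebraic function on $\mathbb R^d$, $d\ge2$, and $x,y$ range over arbitrary sets of $N$ particles. We determine for which $F$ these matrices have block low-rank approximations of almost linear size, when every partition into blocks is allowed. Let $\Delta$ bound the inverse entrywise tolerance, the nonzero differences $x-y$, and their inverse distances from the singular set of $F$. If $F$ is *polyhedrally smooth*, that is, analytic on the scale set by its distances to finitely many hyperplanes, then size $O(N\log^{2d}(N\Delta))$ suffices. For every other semialgebraic $F$ there are particle sets, with $\Delta$ polynomial in $N$, that require size $\Omega(N^{1+2/(d(d+1))})$. In the plane this exponent, $4/3$, is sharp for every such kernel. Both alternatives occur among rational kernels singular only at $x=y$. The lower bounds concern block low-rank formats, not arbitrary algorithms.

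## 1. Introduction

Treecodes, the fast multipole method and hierarchical matrices [4, 12, 14] accelerate $N$-body sums by cutting a kernel matrix into blocks of low numerical rank. The usual sufficient condition is asymptotic smoothness of the kernel [7, 22]. An admissibility condition then decides which blocks are compressed.

Khan, Kandappan and Ambikasaran [18] asked for the right admissibility condition in $d$ dimensions, for kernels assumed only to be analytic away from the diagonal. This raises a prior question: **for which kernels does any admissibility condition give an almost linear method?**

Analyticity away from the diagonal does not decide it. With $z=x-y\in\mathbb R^2$, both kernels

$$F_4(z)=\frac1{(z_2-z_1^2)^2+z_1^4},\qquad F_6(z)=\frac1{(z_2-z_1^2)^2+z_1^6}\tag{1.1}$$

are singular only at $z=0$. Take the range and the inverse tolerance to be a large fixed power of $N$. Then $F_4$ has representations of size $O(N\log^4N)$, whereas the worst-case size for $F_6$ is $N^{4/3+o(1)}$, however the blocks are chosen. In this article we answer the question for all translation-invariant semialgebraic kernels.

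## 2. Existing works and novelty of our work

Tyrtyshnikov [22] measured block low-rank representations by their mosaic rank, which is the size used here up to normalization, and bounded it for asymptotically smooth kernels. Weak admissibility was introduced in [13] and extended to vertex-sharing hyper-cubes in [18]. Later work treats nested bases [16], further formats [17], random particles [21] and anisotropic data [15]. These works give sufficient conditions. The theorems of [18] concern uniformly distributed particles, and their proofs use one Bernstein ellipse parameter on all levels. We identify exactly the uniformity that is needed when the particles are arbitrary.

Engquist and Zhao [10] prove rank lower bounds for high-frequency Helmholtz blocks. Alman, Chu, Schild and Song [2] classify radial kernels in growing dimension, conditionally on the Strong Exponential Time Hypothesis. Our lower bound is unconditional, and both the kernel and the dimension are fixed.

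Closest to our lower bound is Erickson's work on Hopcroft's problem [11], which counts incidences in blocks of constant sign. The contrast between linear and curved relations also appears in Zarankiewicz's problem [3]. Our blocks can have any rank and any signs, and the kernel need not have a curved singular set at all.

Several ingredients are borrowed. Intersecting one-dimensional partitions is the idea of multidimensional divide-and-conquer [5]. The grid in Section 5.3 is the standard incidence construction of Elekes [9], adapted to the moment curve. Lemma 6.1 is in the spirit of the preparation theorem [20], and Corollary 6.2 resembles Newton nondegeneracy [19].

**Main highlights of this article.**

1. We give a condition on a semialgebraic convolution kernel that is necessary and sufficient for almost linear size at inverse polynomial accuracy. We know of no earlier converse of this kind.
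2. Failure of the condition costs a power of $N$ that depends only on $d$.
3. In the plane we determine the exponent for every kernel that fails the condition.

*Outline of the article.* Section 3 gives the notation and the main theorems. Section 4 proves the almost linear bound and Section 5 the lower bound. Section 6 treats the plane and specific kernels.

## 3. Preliminaries

Throughout, $d\ge2$. The positive constants $C,c$ depend only on the kernel unless stated otherwise. We use standard semialgebraic geometry [6]: quantifier elimination, cylindrical decomposition, analytic stratification, semialgebraic choice, and the Puiseux expansion and polynomial growth of functions of one variable.

- **Kernel function.** The set $\Sigma\subset\mathbb R^d$ is closed and semialgebraic, has empty interior, and contains $0$. The function $F:\mathbb R^d\setminus\Sigma\to\mathbb R$ is semialgebraic and real analytic. Every semialgebraic function has this form off a suitable $\Sigma$.

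- **Kernel matrix.** The sets $X,Y\subset\mathbb R^d$ have at most $N$ points each. They are *$\Delta$-regular* if every nonzero $z=x-y$ satisfies $|z|\le\Delta$ and $\operatorname{dist}(z,\Sigma)\ge1/\Delta$. We put $K(x,y)=F(x-y)$, and $K(x,y)=0$ if $x=y$.

- **Representation.** A representation consists of a matrix $\tilde K$ with $\|K-\tilde K\|_{\max}\le1/\Delta$ and a partition of $X\times Y$ into products $A\times B$ of arbitrary subsets. Its *size* is
$$\sum_{A\times B}\operatorname{rank}(\tilde K|_{A\times B})\,(|A|+|B|).$$
Storage and a matrix-vector product cost $O(N+\text{size})$. We write $S_F(N,\Delta)$ for the maximum, over $\Delta$-regular $X,Y$, of the smallest size.

- **Extension.** Let $\Omega\subset\mathbb C^d$ be open and convex and meet $\mathbb R^d$. We say that $F$ *extends to* $\Omega$ if a holomorphic function on $\Omega$ equals $F$ on $(\Omega\cap\mathbb R^d)\setminus\Sigma$. The extension is unique. Let $\Sigma^*\subset\Sigma$ be the set of real points having no neighborhood to which $F$ extends.

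- **Radius.** The radius of an analytic germ is the radius of the largest polydisc, with equal radii, on which its Taylor series converges. It equals $1/\limsup_j\|H_j\|^{1/j}$. Here $H_j$ are the homogeneous Taylor terms and the norm is the maximum on the unit polydisc.

- **The polynomials $\Phi$ and $D$.** Fix a squarefree polynomial $\Phi(z,w)=\sum_{j=0}^ma_j(z)w^j$, with $a_m\ne0$, such that $\Phi(z,F(z))=0$. Fix a squarefree polynomial $D\ne0$ that vanishes on $\Sigma$, and such that $\operatorname{disc}_w\Phi$ and every nonzero $a_j$ divide a power of $D$. If $D$ has no zero in $\Omega$, then $F$ extends to $\Omega$, because the roots of $\Phi$ form a covering of $\Omega$.

- **Remez inequality** [8]. Let $I=[-1,1]^d$, and let $S\subset I$ have relative measure $\mu>0$. For fixed $B\ge1$ and every real polynomial $p$ of degree at most $n$,
$$\sup_{\zeta\in\mathbb C^d,\ |\zeta|_\infty\le B}|p(\zeta)|\le(C_{d,B}/\mu)^n\sup_S|p|.\tag{3.1}$$

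**Lemma 3.1.** *Let $\Omega_\theta$ be a semialgebraic family of open convex sets meeting $\mathbb R^d$. The set of $\theta$ for which $F$ extends to $\Omega_\theta$ is semialgebraic, and the extension is semialgebraic in $(\theta,\zeta)$.*

*Proof.* Take a cylindrical decomposition, in the order $(\theta,\zeta,w)$, adapted to $\{\zeta\in\Omega_\theta,\ D(\zeta)\ne0,\ \Phi(\zeta,w)=0\}$. Over each relevant cell of $(\theta,\zeta)$-space, the roots of $\Phi$ are $m$ everywhere distinct continuous semialgebraic functions. The fiber of the cell over $\theta$ is connected, so an extension agrees on it with one of these functions.

There are finitely many ways to select one function for each cell. For each selection, the following is a first-order condition on $\theta$: the selected function has a complex differentiable continuation to $\Omega_\theta$ that equals $F$ at the real points outside $\Sigma$. $\square$

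**Definition 3.2.** The kernel $F$ is **polyhedrally smooth** if there are finitely many nonconstant real affine functions $\ell_i$ and a number $\eta\in(0,1)$ such that $F$ extends to

$$\Omega_\eta(z)=\{\zeta\in\mathbb C^d:\ |\ell_i(\zeta)-\ell_i(z)|<\eta|\ell_i(z)|\text{ for all }i\}$$

for every $z\in\mathbb R^d$ at which no $\ell_i$ vanishes.

Extension to the balls $|\zeta-z|<\eta|z|$, as in asymptotic smoothness, implies polyhedral smoothness with $\ell_i=z_i$. A *curved hypersurface* will mean a connected semialgebraic analytic hypersurface that lies in no hyperplane.

> **Main theorems**
>
> **Theorem 3.3.** *Let $F$ be a semialgebraic kernel on $\mathbb R^d$, $d\ge2$.*
>
> *(a) If $F$ is polyhedrally smooth, then $S_F(N,\Delta)\le CN\log^{2d}(N\Delta)$ for all $N,\Delta\ge2$.*
>
> *(b) Otherwise, $S_F(N,N^C)\ge cN^{1+2/(d(d+1))}$ for all large $N$.*
>
> *(c) If $\Sigma^*$ contains a curved hypersurface, then $S_F(N,N^C)\ge cN^{4/3}$ for all large $N$.*
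>
> **Theorem 3.4.** *Let $F$ be a semialgebraic kernel on $\mathbb R^2$. For every $\theta>0$,*
> $$S_F(N,\Delta)\le C_\theta N^{4/3+\theta}\log^C(N\Delta).$$
> *Hence, for every sufficiently large fixed $a$, the size $S_F(N,N^a)$ is either $O(N\log^4N)$ or $N^{4/3+o(1)}$.*

**Remark 3.5.** The entries of $K$ are at most $\Delta^C$ in modulus. The lower bounds therefore also hold when each block is approximated to a sufficiently small inverse polynomial *relative* error, in the max, spectral or Frobenius norm.

## 4. Almost linear representations of polyhedrally smooth kernels

We prove Theorem 3.3(a). Adding affine functions only shrinks $\Omega_\eta(z)$, so we assume that the coordinates are among the $\ell_i$. Put $L=\log(N\Delta)$.

### 4.1. A small shift

The maximum of $|\nabla F|$ on $\{|z|\le2\Delta,\ \operatorname{dist}(z,\Sigma)\ge1/(2\Delta)\}$ is a finite, increasing, semialgebraic function of $\Delta$. Hence it is at most $\Delta^C$. Translating all targets by a vector $v$ in a cube of side $\Delta^{-C}$ about $0$ therefore changes each entry with $x\ne y$ by at most $1/(2\Delta)$. We may also require $|v|\le1/(10\Delta)$.

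Let $P\ne0$ be a fixed polynomial. By (3.1) and a union bound, we can choose $v$ so that

$$|P(x+v-y)|\ge(N\Delta)^{-C}\qquad\text{for all }x\in X,\ y\in Y.\tag{4.1}$$

Take $P=\prod_i\ell_i$. Every shifted difference $z$ then satisfies $\Lambda^{-1}\le|\ell_i(z)|\le\Lambda$, where $\Lambda=(N\Delta)^C$.

### 4.2. The partition

Write $\ell_i(x+v-y)=\alpha_i(x)-\beta_i(y)$. Call two dyadic intervals $J,J'$ of equal length *admissible* if $\operatorname{dist}(J,J')\ge10|J|/\eta$. Each pair $(\alpha_i(x),\beta_i(y))$ lies in a unique maximal admissible product $J\times J'$. By maximality, $|J|$ is comparable to $|\ell_i(x+v-y)|$.

This gives a partition of $X\times Y$ into products for each $i$. We take their common refinement. Two shifted differences $z,z'$ in the same block satisfy

$$|\ell_i(z')-\ell_i(z)|\le\tfrac\eta5|\ell_i(z)|\qquad\text{for all }i.\tag{4.2}$$

The $O(L)$ hyperplanes $\ell_i=\pm2^j$, $|j|\le CL$, divide $\mathbb R^d$ into $O(L^d)$ faces. Given $x$, the face containing $x+v-y$ leaves only $O(1)$ choices for all the intervals. Thus every target, and likewise every source, belongs to $O(L^d)$ blocks. Consequently

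$$\sum(|A|+|B|)\le CNL^d.\tag{4.3}$$

### 4.3. Rank of a block

By (4.2), a block containing a pair with $x=y$ contains only such pairs. We approximate it by zero.

For any other block, fix one of its shifted differences $z$. Let $G$ be the extension of $F$ to $\Omega_\eta(z)$, and put $M(z)=\sup_{\Omega_{\eta/2}(z)}|G|$. By Lemma 3.1, $M$ is semialgebraic. It is locally bounded where no $\ell_i$ vanishes, because $\Omega_{\eta/2}(z'')\subset\Omega_{3\eta/4}(z)$ for $z''$ near $z$. Hence $M\le\Lambda^C$ on the compact set $\{\Lambda^{-1}\le|\ell_i|\le\Lambda\text{ for all }i\}$.

By (4.2), the function $\tau\mapsto G(z+\tau(z'-z))$ is holomorphic and bounded by $M(z)$ for $|\tau|\le2$. The Taylor polynomial of $G$ at $z$ of degree $p$ therefore has error at most $2^{-p}M(z)$ on the block. This is below $1/(2\Delta)$ for some $p=O(L)$.

A polynomial of degree $p$ in $x-y$ gives a matrix of rank at most $\binom{p+d}d=O(L^d)$. With (4.3), this proves Theorem 3.3(a). $\square$

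**Remark 4.1.** In the coordinates $(\alpha_i)$ and $(\beta_i)$, the clusters of a block lie in opposite orthants, which is the vertex-sharing position of [18]. The difference is that each coordinate is subdivided on its own scale. Semialgebraicity was used only to bound $\nabla F$ and $M$, so the proof also covers $\log|z|$ and $e^{-|z|}$.

## 5. Rank growth for all other kernels

We first show that a failure of polyhedral smoothness can be magnified into a singularity along a curve $(t,t^2,\dots,t^k)$. We then place many differences $x-y$ near this curve and show that a block containing many of them has large rank.

### 5.1. A curve of bad points

**Lemma 5.1.** *Suppose that $F$ is not polyhedrally smooth. In suitable affine coordinates there is a curve $z_i(s)=s^{w_i}u_i(s)$, defined for small $s>0$, such that:*

- *the integers $w_1,\dots,w_d$ are distinct and nonzero;*
- *each $u_i$ is analytic at $0$, and $u_i(0)\ne0$;*
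- *$F$ does not extend to the polydisc $\{|\zeta_i-z_i(s)|<s|z_i(s)|\text{ for all }i\}$.*

*Proof.* Let $e=(e_1,\dots,e_d)$ be affine coordinates, let $e_0=1$, and let $0<\delta<1$. Define

$$U(e,\delta)=\{z:\ \min(|e_i(z)|,|e_j(z)|)\le\delta\max(|e_i(z)|,|e_j(z)|)\text{ for }0\le i<j\le d\}.$$

Call $\delta$ *good* for $e$ if $F$ extends to $\{|e_i(\zeta)-e_i(z)|<\delta|e_i(z)|\text{ for all }i\}$ whenever $z\in U(e,\delta)$ and no $e_i(z)$ vanishes.

Suppose that every $e$ has a good $\delta(e)$. We claim that finitely many sets $U(e,\delta(e))$ and finitely many hyperplanes cover $\mathbb R^d$. If not, some ultrafilter $\mathcal U$ contains the complements of all these sets and of all hyperplanes. The ratio of two nonzero affine functions then has a limit in $[-\infty,\infty]$ along $\mathcal U$.

Take a basis of the space of affine functions. Let $f_0$ be an element of largest modulus on a set in $\mathcal U$, and subtract multiples of $f_0$ from the others to make them $o(f_0)$. Repeating this gives a basis with $f_{i+1}=o(f_i)$.

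Expand $1=\sum c_if_i$, and let $j$ be the first index with $c_j\ne0$. Then $f_j$ is comparable to $1$, and the other $f_i$ form affine coordinates $e$. For these coordinates, $U(e,\delta)\in\mathcal U$ for every $\delta$. This contradiction proves the claim.

The finitely many coordinates and hyperplanes in the cover, with $\eta=\min\delta(e)$, would make $F$ polyhedrally smooth. Hence some $e$ has no good $\delta$. By Lemma 3.1 and semialgebraic choice, a counterexample $z\in U(e,\delta)$ can be chosen semialgebraically in $\delta$. Its Puiseux expansion has the stated form when $\delta=s^a$, for some integer $a\ge1$. Membership in $U(e,s^a)$ forces $0,w_1,\dots,w_d$ to be distinct. Finally, $s^a\le s$. $\square$

### 5.2. Magnifying the singularity

For $2\le k\le d$, put $\gamma(t)=(t,t^2,\dots,t^k,0,\dots,0)$.

**Definition 5.2.** The kernel has a *singular moment curve of order $k$* if there are a vector $o\in\mathbb R^d$ and affine bijections $T_h$, for small $h>0$, with the following properties.

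1. The coefficients of $T_h$ and $T_h^{-1}$ are at most $h^{-C}$ in modulus.
2. Coefficientwise, $D\circ T_h=h^b(Q+O(h))$, where $b$ is fixed and the polynomial $Q$ does not vanish identically on $\mathbb R^k\times\{0\}$.
3. Put $g_u(\xi)=F(T_h(u+\sqrt h\,(o+\xi)))$. For every $t\in[0,1]$, the function $g_{\gamma(t)}$ has radius at most $10$ at almost every point of $I$.

The kernel has a *curved seam* if, in suitable affine coordinates and after multiplying $D$ by a constant, the following two conditions hold. First,

$$D\circ T_h=h^2(u_2-u_1^2+O(h)),\qquad T_h(u)=(hu_1,h^2u_2,\dots,h^2u_d).\tag{5.1}$$

Second, near the coordinate origin, $F=f_\pm$ on $\{\pm D>0\}$, where $f_\pm$ are analytic in a full neighborhood. For one sign $\varsigma$, each of $f_\varsigma$ and $f_\varsigma-f_{-\varsigma}$ is a power of $D$ times a nonvanishing analytic function.

**Lemma 5.3.** *If $\Sigma^*$ contains a curved hypersurface, then $F$ has a curved seam or a singular moment curve of order $2$. If it contains none and $F$ is not polyhedrally smooth, then $F$ has a singular moment curve of order $d$.*

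*Proof.* Let $W\subset\Sigma^*$ be a curved hypersurface. Its second fundamental form is nonzero on a dense open subset. Since $D$ is squarefree, so is $\nabla D$. Shrink $W$ so that both are nonzero and $W$ coincides locally with $\{D=0\}$. At each point of $W$ there are then affine coordinates, centered at that point, in which (5.1) holds.

For each side of $W$, consider the open subset of $W$ across which the restriction of $F$ to that side continues analytically.

Suppose that this subset is not dense for one side. Center the coordinates outside its closure, write that side as $\{\varsigma D>0\}$, and take $o=(0,5\varsigma,0,\dots,0)$. For $u=\gamma(t)+\sqrt h(o+\xi)$ with $\xi\in I$,

$$2\sqrt h-h\le\varsigma(u_2-u_1^2)\le8\sqrt h+h.$$

Thus $T_hu$ lies on this side, and changing $u_2$ by less than $9\sqrt h$ reaches $W$. A radius larger than $10$ in the variable $\xi$ would continue this side across $W$. We therefore have a singular moment curve of order $2$.

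Otherwise both sides continue across some common point, to functions $f_+$ and $f_-$. These differ, because the point belongs to $\Sigma^*$. Choose $\varsigma$ with $f_\varsigma\not\equiv0$. Divide $f_\varsigma$ and $f_\varsigma-f_{-\varsigma}$ by the highest possible powers of $D$, and move to a point of $W$ where neither quotient vanishes. This gives a curved seam.

Now suppose that $\Sigma^*$ contains no curved hypersurface. By stratification, it lies in the union of finitely many hyperplanes and a semialgebraic set of dimension at most $d-2$. Take the curve of Lemma 5.1.

The matrix $V=\big(\binom{w_i}j\big)_{i,j=1}^d$ is invertible, because a nonzero polynomial of degree at most $d$ cannot vanish at $0,w_1,\dots,w_d$. Put $\sigma=h^{d+1}$ and

$$T_h(u)=\operatorname{diag}(z(\sigma))\big(\mathbf 1+V\operatorname{diag}(h,\dots,h^d)u\big),\qquad o=0.$$

The coefficients are meromorphic in $h$ at $0$, which gives properties 1 and 2. For $t\in[0,1]$,

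$$\frac{z_i(\sigma(1+ht))}{z_i(\sigma)}=1+\sum_{j=1}^d\binom{w_i}j(ht)^j+O(h^{d+1}).$$

Hence $T_h^{-1}$ maps the polydisc of Lemma 5.1, at $s=\sigma(1+ht)$, to within $O(h)$ of $\gamma(t)$.

Each fixed affine function is dominated by one of its terms near $z(\sigma)$, because $0,w_1,\dots,w_d$ are distinct. So for small $h$, the image under $T_h$ of a fixed bounded set misses our hyperplanes. Removing $\Sigma^*$ from the image of a small open cube therefore leaves it connected.

If $g_{\gamma(t)}$ had radius larger than $10$ at a point of $I$, the identity theorem would now show that its Taylor series extends $F$ to the polydisc of Lemma 5.1. This is impossible, and property 3 follows. $\square$

The singular part of $g_{\gamma(t)}$ may be much smaller than its regular part. The next lemma shows that it is still visible at polynomial accuracy.

**Lemma 5.4.** *Suppose that $F$ has a singular moment curve, and let $\beta=1/(10\deg\Phi)$. For every $C_1$ there is a $C_2$ such that the following holds for small $h$ and all $t\in[0,1]$. If $\psi$ is holomorphic and bounded by $h^{-C_1}$ on $|\xi|_\infty<h^{-1/5}$, and is real on $I$, then*

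$$S=\{\xi\in I:\ |g_{\gamma(t)}(\xi)-\psi(\xi)|\le h^{C_2}\}$$

*has relative measure less than $h^\beta$.*

*Proof.* We shall choose a large constant $\lambda$, then a larger integer $\kappa$, and put $C_2=\kappa/5$. Exponents denoted by $C$ or $O(1)$ may depend on $C_1$, but not on $\lambda$ or $\kappa$. The parameter $h$ is small in terms of all of them. Write $g=g_{\gamma(t)}=F\circ Z$, where $Z$ is affine, and suppose that $S$ has relative measure at least $h^\beta$.

*Step 1: choice of a line.* At almost every $\xi\in S$, the Taylor terms of $g$ satisfy $\limsup\|H_j\|^{1/j}\ge1/10$. By (3.1), $|H_j(v)|\ge c^j\|H_j\|$ for at least half of all $v\in I$. Apply the reverse Fatou lemma along a subsequence attaining the limsup. For at least half of all $v$, the function $\tau\mapsto g(\xi+\tau v)$ has radius at most $B=10/c$.

Let $R(z,v)$ be the product of the constant term, the leading coefficient and the discriminant of $\tau\mapsto D(z+\tau v)$. It is a nonzero polynomial, because $D$ is squarefree. Substitute $Z$ in the first variable and its linear part in the second. By property 1, the resulting polynomial has a coefficient of modulus at least $h^C$. By (3.1) in $2d$ variables, its modulus is at least $h^C$ outside a set of relative measure less than $h^\beta/2$.

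Fix $(\xi,v)\in S\times I$ satisfying both this bound and the radius bound. On the line $Z(\xi+\tau v)$, the zeros $\tau_i$ of $D$ have modulus at most $h^{-C}$. They are at least $h^C$ away from each other and from $0$. The polynomials $\operatorname{disc}_w\Phi$ and $a_j\ne0$ divide a power of $D$, so on this line each has the form

$$c'\prod_i(\tau-\tau_i)^{n_i},\qquad h^C\le|c'|\le h^{-C}.\tag{5.2}$$

*Step 2: an approximate root.* Let $p$ be the Taylor polynomial of $\psi$ at $0$ of degree $\kappa$. On the polydisc of radius $B+3$ we have $|p-\psi|\le h^{\kappa/5-C}$ and $|p|\le h^{-C}$. Hence the polynomial $\Phi(Z,p)$, of degree at most $\kappa\deg\Phi$, is bounded by $h^{\kappa/5-C}$ on $S$. By (3.1) and the choice of $\beta$,

$$|\Phi(Z,p)|\le h^{\kappa/10-C}\qquad\text{on the polydisc of radius }B+3.\tag{5.3}$$

*Step 3: an exact root.* From the disc $|\tau|<B+2$ remove the closed discs of radius $h^\lambda$ about the $\tau_i$. For large $\lambda$, their doubles are disjoint and miss $0$. On the remaining set, (5.2) bounds $|a_m|$ and the distances between the roots of $\Phi$ from below by a power of $h$ independent of $\kappa$.

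For large $\kappa$, (5.3) therefore places $p$ within a third of this separation, and within distance $1$, of a unique root $\tilde g(\tau)$. The function $\tilde g$ is single-valued, holomorphic and bounded by $h^{-C}$. Since $\xi\in S$, it equals $g(\xi+\tau v)$ near $\tau=0$.

*Step 4: filling the holes.* Consider a removed disc that meets $|\tau|\le B+1$. The roots of $\Phi$ form a covering of the punctured double disc, and $\tilde g$ is single-valued on its outer annulus. Thus $\tilde g$ continues to the punctured disc, with at worst a pole at $\tau_i$.

Where $\tilde g\ne0$, the two largest terms of $\sum a_j\tilde g^j=0$ differ in modulus by a factor of at most $m$. By (5.2), at each such point of the double disc,

$$|\tilde g(\tau)|=|\tau-\tau_i|^\alpha h^{O(1)},\qquad\text{with }\alpha=0\text{ or }|\alpha|\ge1/m.\tag{5.4}$$

For large $\lambda$, the quantity $|\tilde g(\tau)|\,|\tau-\tau_i|^{1/(2m)}$ is less than $1$ on the annulus. If there were a pole, it would equal $1$ at some point with $|\tau-\tau_i|<2h^\lambda$. Since $|\alpha+1/(2m)|\ge1/(2m)$, this contradicts (5.4) for large $\lambda$.

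Thus $g(\xi+\tau v)$ continues to $|\tau|<B+1$, contrary to Step 1. $\square$

### 5.3. The particle sets

For large $n$, consider the lattice

$$n^{-1}\mathbb Z\times\dots\times n^{-k}\mathbb Z\times\{0\}\subset\mathbb R^d.$$

Let $Y_0$ and $X_0$ consist of its points whose first $k$ coordinates lie in $(0,1]$ and $(0,2]$, respectively. Put $N=|X_0|=2^kn^{k(k+1)/2}$.

Call $(x,y)$ an *incidence* if $x-y=\gamma(t)$ for some $t\in\{1/n,\dots,1\}$. The number of incidences is

$$n|Y_0|\ge cN^{1+2/(k(k+1))}.\tag{5.5}$$

For a block $A\times B$ with $e>0$ incidences, put $\nu=e/(|A|+|B|)$. Repeatedly deleting vertices of degree less than $\nu$ leaves a nonempty subgraph of its incidence graph, which we call the *core*. All degrees in the core are at least $\nu$.

We shall prove that every such block has rank at least $c\nu$. Summing over the blocks then bounds the size below by a constant times (5.5).

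### 5.4. Rank growth along a singular moment curve

**Proposition 5.5.** *If $F$ has a singular moment curve of order $k$, then $S_F(N,N^C)\ge cN^{1+2/(k(k+1))}$ for the above values of $N$.*

*Proof.* Put $h=n^{-a}$, with $a$ a large constant. Choose independent uniform vectors $\xi_y\in I$ for $y\in Y_0$. Take the targets $T_h(x+\sqrt h\,o)$ and the sources $T_h^{\rm lin}(y-\sqrt h\,\xi_y)$, where $T_h^{\rm lin}$ is the linear part of $T_h$. Then

$$K(x,y)=g_{x-y}(\xi_y),$$

and the columns of $K$ are independent.

By property 1 and (3.1), with probability at least $3/4$ we have $|D|\ge h^C$ at all differences. The particles are then $h^{-C}$-regular.

Call a pair $(x,y)$ *separated* if $|Q(x-y)|\ge h^{1/5}$. For such a pair, property 2 gives

$$|D(T_h(x-y+\sqrt h(o+\xi)))|\ge h^C\qquad\text{for complex }|\xi|_\infty<h^{-1/5}.$$

So $g_{x-y}$ extends to this polydisc. The extension is bounded by $h^{-C}$, by Cauchy's bound for the roots of $\Phi$. In particular, by property 3, an incidence is never separated.

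A *clean matching* is a list of incidences $(x_i,y_i)$, $1\le i\le q$, such that $(x_i,y_j)$ is separated whenever $i\ne j$. Its rows are distinct, and so are its columns.

*Every core contains a clean matching with $q\ge c\nu$.* Start at a fixed source of the core, perform a simple random walk of $2k$ steps, and record its last edge. For two independent walks with last edges $(x,y)$ and $(x',y')$,

$$x-y'=\sum_{i=1}^{2k-1}(-1)^{i+1}\gamma(t_i)-\sum_{i=1}^{2k}(-1)^{i+1}\gamma(t_i').$$

This polynomial map has rank $k$ somewhere, by the Vandermonde determinant. Hence $Q(x-y')$ is a fixed nonzero polynomial in the step parameters, of some degree $r$.

Each parameter lies in $n^{-1}\mathbb Z$. Given the earlier parameters, it takes any particular value with probability at most $1/\nu$. A monic polynomial of degree $j$ in one variable has modulus at least $(2n)^{-j}$ at all but $j$ points of $n^{-1}\mathbb Z$. Induction on the number of variables, using the leading coefficient in the last variable, gives

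$$\Pr\big(|Q(x-y')|<c(2n)^{-r}\big)\le r/\nu.$$

For large $a$, the pair $(x,y')$ thus fails to be separated with probability at most $C/\nu$.

Take $q'=\lceil\nu/(2C)\rceil$ independent walks. The expected number of failures among ordered pairs of walks is at most $q'/2$. Choose an outcome with no more failures than this, and delete one edge for each failure. A clean matching with at least $q'/2$ edges remains.

*With probability above $1/2$, every clean matching has large numerical rank.* Fix a clean matching of length $q$, and let $M$ be its $q\times q$ submatrix of $K$. Suppose that $\|M-\tilde M\|_{\max}\le\epsilon$ and $\operatorname{rank}\tilde M\le q/4$.

Choose a column basis of $\tilde M$ of maximal volume, with index set $E$. By Cramer's rule, all columns of $\tilde M$ have coefficients of modulus at most $1$ in this basis. Hence every column of $M$ lies within Euclidean distance $N^2\epsilon$ of the span $\mathcal V$ of the columns of $M$ indexed by $E$.

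To bound the probability of this event, fix $E$ and condition on those columns. The squared norms of the projections of the standard basis vectors onto $\mathcal V$ sum to at most $q/4$. So for at least $q/4$ indices $j\notin E$ there is a unit vector $\omega\perp\mathcal V$ with $|\omega_j|\ge1/\sqrt2$. For each of these indices, the event requires

$$\Big|g_{x_j-y_j}(\xi_{y_j})+\sum_{i\ne j}\frac{\omega_i}{\omega_j}\,g_{x_i-y_j}(\xi_{y_j})\Big|\le\sqrt2N^2\epsilon.$$

We may assume $N\le1/h$. The sum involves only separated pairs, so its negative satisfies the hypotheses on $\psi$ in Lemma 5.4, with a fixed $C_1$. Take $\epsilon=h^{C_2+3}$. Each displayed inequality then has probability at most $h^\beta$, and the inequalities are conditionally independent.

Choose $a$ so large that $h^{\beta/4}\le N^{-3}$. A union bound over all matchings and all $E$ gives total probability at most

$$\sum_{q\ge1}N^{2q}\,2^q\,N^{-3q}<\tfrac12.$$

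There are therefore $h^{-C}$-regular particles for which every $\epsilon$-approximation has rank greater than $q/4$ on every clean matching of length $q$. Every block thus has rank at least $c\nu$. Since $h^{-C}$ and $1/\epsilon$ are polynomial in $N$, Section 5.3 completes the proof. $\square$

### 5.5. Rank growth along a curved seam

**Proposition 5.6.** *If $F$ has a curved seam, then $S_F(N,N^C)\ge cN^{4/3}$ for $N=4n^3$ and large $n$.*

*Proof.* Take $k=2$, $h=n^{-6}$ and the map $T_h$ of (5.1). Use the targets $T_h(x+(0,\varsigma\sqrt h,0,\dots,0))$ and the sources $T_hy$. With $Q(u)=u_2-u_1^2$, the value of $D$ at a difference is

$$h^2\big(Q(x-y)+\varsigma\sqrt h+O(h)\big),\qquad Q(x-y)\in n^{-2}\mathbb Z.$$

Its modulus is at least $h^3$, so the particles are $h^{-C}$-regular. Its sign is $\varsigma$ exactly when $\varsigma Q(x-y)\ge0$.

Write $K=K_0+K_1$, where $K_0$ is the matrix of $f_{-\varsigma}$. The entries of $K_1$ vanish where $\varsigma Q(x-y)<0$. Elsewhere their moduli lie between $h^C$ and $C$. All differences lie within $O(h)$ of the coordinate origin. By Taylor expansion, $K_0$ can therefore be approximated to any fixed power of $h$ with bounded rank.

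Consider a core with $\nu\ge2$. Choose a source $y_0$, with neighbors $x_i=y_0+\gamma(t_i)$. For each $i$, choose another neighbor $y_i=x_i-\gamma(\tau_i)$ of $x_i$, so that $\tau_i\ne t_i$. Then

$$Q(x_j-y_i)=2(t_j-t_i)(t_i-\tau_i).$$

Keep $q\ge\nu/2$ indices for which $t_i-\tau_i$ has the same sign, and order them by $t_i$. The corresponding submatrix of $K_1$ is triangular. Its determinant has modulus at least $h^{Cq}$, and its norm is at most $1/h$. Hence at least $q/2$ of its singular values are at least $h^{2C+1}$.

When the tolerance is a sufficiently high power of $h$, the block of $\tilde K$ therefore has rank at least $\nu/4-O(1)$. Every block containing an incidence also has rank at least $1$, because $|K|\ge h^C$ at incidences. Together these bounds give rank at least $c\nu$ for all $\nu>0$. $\square$

Parts (b) and (c) of Theorem 3.3 follow from Lemma 5.3 and Propositions 5.5 and 5.6. For general $N$, use the largest grid with at most $N$ points.

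## 6. Specific results

### 6.1. The sharp exponent in two dimensions

Let $f$ be a semialgebraic function on a subset of $\mathbb R^d$. Call $f$ *approximable* if there is a polynomial $P\ne0$ with the following property. For every $\Lambda\ge3$, the part of the domain lying in

$$Z_\Lambda=\{|z|\le\Lambda,\ |P(z)|\ge1/\Lambda\}$$

splits into $O(\log^C\Lambda)$ semialgebraic sets of bounded complexity. On each of them, $f$ is within $1/\Lambda$ of a polynomial of degree $O(\log^C\Lambda)$. The constants may depend on $f$.

**Lemma 6.1.** *Every semialgebraic function is approximable.*

*Proof.* We may multiply $P$ by any fixed nonzero polynomial, since this only replaces $\Lambda$ by a power. By Cauchy's root bounds, we may thus assume that the nonzero values on $Z_\Lambda$ of any given semialgebraic function have moduli in $[\Lambda^{-C},\Lambda^C]$. It follows that approximable functions are closed under sums, products and definition by finitely many semialgebraic cases.

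We induct on the degree $m$ in $w$ of a nonzero polynomial equation $\Psi(z,f(z))=0$, and include its leading coefficient in $P$. For $m=0$ there is nothing to approximate. Primes denote derivatives in $w$. Where $\Psi'(f)=0$, or where $m\ge2$ and $\Psi''(f)=0$, we use the induction hypothesis.

On the remaining set, define $\vartheta$ as follows. If $m=1$, let $\vartheta=0$. If $m\ge2$, move from $f$ in the direction in which $|\Psi'|$ decreases, and let $\vartheta$ be the first zero of $\Psi'\Psi''$. Such a zero exists because $|\Psi'|\to\infty$. By induction $\vartheta$ is approximable, and hence so are $b_j=\Psi^{(j)}(\vartheta)/j!$.

Put $u=f-\vartheta$, and set aside the case $u=0$. We have $\sum b_ju^j=0$. Between $\vartheta$ and $f$, the function $|\Psi'|$ is largest at $f$. Equivalence of norms on polynomials gives

$$|b_ju^j|\le C|u\Psi'(f)|\qquad(0\le j\le m).$$

Subdivide so that each of $u,b_0,\dots,b_m$ is either zero, or has fixed sign and varies by a factor of at most $1+c$. This takes $O(\log^{m+2}\Lambda)$ pieces. In each piece fix a point, whose values we mark by a star, and put

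$$W=u/u_*,\qquad\beta_j=b_ju_*^{j-1}/\Psi'_*.$$

Then $\sum\beta_jW^j=0$. At the starred point the coefficients are bounded, and $W=1$ is a root with derivative $1$. By Rouché's theorem, the unique root near $1$ is a bounded holomorphic function of $\beta$ on a polydisc of fixed radius about $\beta_*$.

For small $c$, the coefficients on the whole piece lie in a quarter of this polydisc, and $W$ is that root. Replace the root by its Taylor polynomial of degree $O(\log\Lambda)$, and replace the $b_j$ by their approximations to accuracy $\Lambda^{-C}$. This approximates $u$, and hence $f$. $\square$

We use the following theorem of Agarwal, Ezra and Sharir [1]. Take $N$ points and $N$ semialgebraic regions in the plane, the regions belonging to a two-parameter family of bounded complexity. For every $\theta>0$, the containment relation has a partition into products $A\times B$ with $\sum(|A|+|B|)=O_\theta(N^{4/3+\theta})$.

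*Proof of Theorem 3.4.* Shift the targets as in (4.1), using the polynomial $P$ of Lemma 6.1. Apply that lemma with $\Lambda=(N\Delta)^C$, and intersect the pieces with $\{|z|\ge1/(2\Delta)\}$. The pairs with $x=y$ become zero blocks with one entry.

For each piece, apply the quoted theorem to the shifted targets and the translates of the piece by the sources. On each resulting block, $F$ is approximated by a polynomial in $x-y$ of degree $O(\log^C\Lambda)$, and hence with rank $O(\log^{2C}\Lambda)$. Summing over the pieces gives the upper bound. The last assertion follows from Theorem 3.3. $\square$

### 6.2. Negative powers of polynomials

For a polynomial $P\ne0$ and $w\in\mathbb Z^d$, define the initial form $P_w\ne0$ by

$$P(s^wu)=s^b(P_w(u)+O(s)),\qquad s^wu=(s^{w_1}u_1,\dots,s^{w_d}u_d).$$

**Corollary 6.2.** *Let $\alpha>0$ be rational. The kernel $|P|^{-\alpha}$ is polyhedrally smooth if and only if, in all affine coordinates and for every $w$ with distinct nonzero entries, $P_w$ has no zero in $(\mathbb R\setminus\{0\})^d$. This holds whenever $P$ is nonnegative and convex.*

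*Proof.* If the condition holds, then for small $s$ the polynomial $P$ has no zero in the polydisc along any curve of the form in Lemma 5.1. The kernel extends to that polydisc, so it is polyhedrally smooth.

Conversely, suppose that $P_w(u)=0$ for some $u\in(\mathbb R\setminus\{0\})^d$. By Hurwitz's theorem, $P$ has complex zeros $s^w(u+o(1))$. Each affine function is dominated by one term at $s^wu$. So for any choice of the $\ell_i$ and $\eta$, these zeros lie in $\Omega_\eta(s^wu)$ for small $s$. If $\alpha=p/q$, an extension $G$ would satisfy $G^{2q}P^{2p}=1$, which is impossible.

If $P$ is nonnegative and convex, so is $P_w$, and its zero set is convex. A zero $u$ with nonzero coordinates gives a whole curve of zeros $s^wu$, lying in no hyperplane. The convex hull of this curve has interior points, contrary to $P_w\ne0$. $\square$

Table 1 lists examples, with $r=|z|$ and $\Delta=N^a$ for a large fixed $a$.

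| Kernel | Reason | $S_F(N,N^a)$ |
|---|---|---|
| $1/r$, $r$, $(1+r)^{-1/2}$ | asymptotically smooth | $O(N\log^{2d}N)$ |
| $P^{-\alpha}$, $P\ge0$ convex | Corollary 6.2 | $O(N\log^{2d}N)$ |
| $F_4$ in (1.1) | denominator comparable to $z_2^2+z_1^4$; take $\ell_i=z_i$ | $O(N\log^4N)$ |
| $F_6$ in (1.1) | $w=(1,2)$, $u=(1,1)$ | $N^{4/3+o(1)}$ |
| $1/(1+(z_2-z_1^2)^2)$, $d=2$ | $w=(-1,-2)$, $u=(1,1)$ | $N^{4/3+o(1)}$ |
| Wendland kernel $(1-r)_+^4(4r+1)$ | $\Sigma^*$ contains a sphere | $\Omega(N^{4/3})$ |

*Table 1. Worst-case size of the best block low-rank representation.*

## 7. Conclusion

A translation-invariant semialgebraic kernel has almost linear block low-rank representations, on all particle sets of polynomial range and at every inverse polynomial accuracy, exactly when it is polyhedrally smooth. In that case it suffices to intersect finitely many one-dimensional partitions. Otherwise every admissibility condition loses a power of $N$, and in the plane the loss is $N^{1/3+o(1)}$.

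We have not determined whether the exponent $1+2/(d(d+1))$ is attained for $d\ge3$. The classification of kernels $F(x,y)$ that are not translation invariant also remains open.
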